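\documentclass[final,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Xin}{X_{\mathrm{in}}}
\newcommand{\oprocend}{\unskip\hfill$\bullet$}

\begin{document}

\title{An Exchange Proof of the Clique Bound for \\ Distributed Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ agents who maximize a monotone submodular function by choosing greedily, one after another, each seeing only some of the earlier choices. Gharesifard and Smith showed that the agents secure at least a fraction $1/(n-\omega+2)$ of the optimal value, where $\omega$ is the clique number of the information graph. We prove this theorem in one pass through the agents: the optimal strategies are exchanged for the greedy ones, and a single quantity never decreases. The bound for interconnected cliques follows with one more line. The same pass gives the stronger fractional bound of Grimsman, Ali, Hespanha and Marden, without their clique weights and without linear programming duality. For the complete graph, the argument reduces to a known proof of the factor $1/2$.
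\end{abstract}

\section{Introduction}\label{sec:intro}

Many tasks in multi-agent coordination, such as sensor coverage and information gathering, ask a team to maximize a submodular function of the strategies its members choose; see~\cite{DGS} for a survey. When the agents act in turn and each sees all earlier choices, acting greedily secures half of the optimal value. This classical fact is due to Fisher, Nemhauser and Wolsey~\cite{FNW}. It has very short proofs, among them the induction of Lehmann, Lehmann and Nisan~\cite{LLN} for combinatorial auctions.

Gharesifard and Smith~\cite{GS} asked what remains of this guarantee when an agent sees only its in-neighbors in a directed acyclic graph. Their main result is a lower bound in terms of the clique number, which they complement with a bound for chains of cliques. Grimsman, Ali, Hespanha and Marden~\cite{GAHM} strengthened the lower bound to $1/(\alpha^*+1)$, where $\alpha^*$ is the fractional independence number. They expand the optimal value into marginal rewards, distribute these over weighted cliques, and apply linear programming duality. Their argument, in the streamlined form used by Biggs, McMahon, Baldoni and Stilwell~\cite[Appendix~B]{BMBS}, is the simplest earlier proof for general graphs that we know.

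The present proof borrows two ideas. The first is to replace the optimal strategies by the greedy ones, one at a time, as Kleinberg, Ryu and Tardos do under full information~\cite[Proposition~5]{KRT}. The second, from~\cite{GAHM}, is to compare what an agent sees with the choices made earlier in its own clique.

\paragraph*{Statement of Contributions}
We combine these ideas into one invariant, which proves the lower bounds of~\cite[Theorem~4.2, Corollary~4.3, Theorem~4.4]{GS} at full strength, directly from the definitions. The proof has no case distinctions, and it allows intersecting strategy sets and arbitrary tie-breaking. It avoids an intermediate inequality in~\cite{GS} that can fail when a clique receives outside information. We then observe that the losses incurred by the exchanges yield a fractional independent set, which removes the weights and the duality from the proof in~\cite{GAHM}. None of the bounds is new, and we claim no simplification for the complete graph alone. Section~\ref{sec:comparison} states exactly what is saved.

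\section{Preliminaries}\label{sec:prelim}

Let $X$ be a finite set and let $f:2^X\to\real_{\geq0}$. We write
\[
\Delta(x\,|\,A)=f(A\cup\{x\})-f(A)
\]
for the \emph{marginal reward} of $x$ given $A$. Throughout, $f$ is
\begin{enumerate}
\item \emph{normalized:} $f(\emptyset)=0$;
\item \emph{monotone:} $f(A)\leq f(B)$ whenever $A\subseteq B$; and
\item \emph{submodular:} whenever $A\subseteq B$ and $x\notin B$,
\begin{equation}\label{eq:dr}
\Delta(x\,|\,B)\leq\Delta(x\,|\,A).
\end{equation}
\end{enumerate}
Inequality~\eqref{eq:dr} also holds for $x\in B$, since its left side is then zero and its right side is nonnegative.

\section{Problem Statement}\label{sec:problem}

We work in the model of~\cite{GS}.

\begin{problem}[Distributed submodular maximization]\label{problem}
Every agent $i\in V=\{1,\ldots,n\}$ selects one element $x_i$ of a nonempty strategy set $X_i\subseteq X$. The team seeks to maximize $f(\{x_1,\ldots,x_n\})$. The sets $X_i$ may intersect.
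\end{problem}

Information is described by a directed acyclic graph (DAG) $\G=(V,E)$, labeled so that $j<i$ for each $(j,i)\in E$. Agent $i$ observes
\[
\Xin(i)=\{x_j \;|\; (j,i)\in E\}.
\]
In the \emph{greedy algorithm}, the agents act in increasing order, and agent $i$ takes any $x_i\in X_i$ such that
\begin{equation}\label{eq:greedy}
\Delta(y\,|\,\Xin(i))\leq\Delta(x_i\,|\,\Xin(i))\quad\text{for all } y\in X_i.
\end{equation}
Fix a run $(x_1,\ldots,x_n)$ of this algorithm and an optimal solution $(x_1^*,\ldots,x_n^*)$, and put
\[
S=\{x_1,\ldots,x_n\},\qquad S^*=\{x_1^*,\ldots,x_n^*\}.
\]

A \emph{clique} is a set of pairwise adjacent agents, so each of its members observes all of its earlier members. A single agent forms a clique. The \emph{clique number} $\omega(\G)$ is the largest size of a clique.

\section{The distributed greedy algorithm: lower bound by exchange}\label{sec:lower}

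The whole argument is the proof of the following lemma.

\begin{lemma}\label{lem:exchange}
If $V$ is partitioned into $k$ cliques of $\G$, then
\[
f(S^*)\leq(k+1)f(S).
\]
\end{lemma}

\begin{IEEEproof}
Start with the list $(x_1^*,\ldots,x_n^*)$ and one empty bin for each of the $k$ cliques. The \emph{value} of the list, or of a bin, is $f$ of the set of strategies in it. For $i=1,\ldots,n$ in turn, overwrite the $i$th entry of the list with $x_i$, and add $x_i$ to the bin of agent $i$'s clique.

Just before step $i$, let $P$ be the content of that bin, and let $R$ be the set of entries in the other $n-1$ positions of the list. Then $P\subseteq\Xin(i)\subseteq R$, because agent $i$ observes the earlier members of its clique and $R$ contains $x_1,\ldots,x_{i-1}$. By~\eqref{eq:dr}, \eqref{eq:greedy} and~\eqref{eq:dr} again,
\begin{equation}\label{eq:step}
\begin{split}
\Delta(x_i^*\,|\,R)&\leq\Delta(x_i^*\,|\,\Xin(i))\\
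&\leq\Delta(x_i\,|\,\Xin(i))\leq\Delta(x_i\,|\,P).
\end{split}
\end{equation}
The list loses at most $\Delta(x_i^*\,|\,R)$ in value, since it still contains $R$, while the bin gains $\Delta(x_i\,|\,P)$.

Hence the total value of the list and the bins never decreases. It starts at $f(S^*)$. At the end, the list and the $k$ bins all hold subsets of $S$, so the total is at most $(k+1)f(S)$.
\end{IEEEproof}

\begin{theorem}[{\cite[Theorem~4.2 and Corollary~4.3]{GS}}]\label{thm:main}
For every instance of Problem~\ref{problem} and every DAG $\G$, each run of the greedy algorithm satisfies
\[
f(S)\geq\frac{1}{n-\omega(\G)+2}\,f(S^*).
\]
In particular, $f(S)\geq\frac12 f(S^*)$ when $\G$ is complete.
\end{theorem}

\begin{IEEEproof}
A largest clique and the remaining single agents partition $V$ into $k=n-\omega(\G)+1$ cliques. Apply Lemma~\ref{lem:exchange}.
\end{IEEEproof}

\subsection{Interconnected Cliques}

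In~\cite[Theorem~4.4]{GS}, the agents form consecutive cliques, and each clique also observes the last agent of the preceding one. The conclusion holds whatever the edges between the cliques are.

\begin{theorem}\label{thm:chain}
Let $0=m_0<m_1<\cdots<m_\kappa=n$, and suppose that $\{m_{j-1}+1,\ldots,m_j\}$ is a clique of $\G$ for each $j\in\{1,\ldots,\kappa\}$. Then
\[
f(S)\geq\frac{1}{2\kappa}\Big(f(S^*)+\sum_{j=1}^{\kappa-1}f(\{x^*_{m_j}\})\Big).
\]
\end{theorem}

\begin{IEEEproof}
For every agent $i$, monotonicity and~\eqref{eq:greedy} give
\begin{align*}
f(\{x_i^*\})&\leq f(\Xin(i)\cup\{x_i^*\})\\
&\leq f(\Xin(i)\cup\{x_i\})\leq f(S).
\end{align*}
Add these inequalities for $i=m_1,\ldots,m_{\kappa-1}$ to the bound $f(S^*)\leq(\kappa+1)f(S)$ of Lemma~\ref{lem:exchange}.
\end{IEEEproof}

\begin{remark}[Information from outside a clique]\label{rem:outside}
The proofs of Corollary~4.3 and Theorem~4.4 in~\cite{GS} assert that the choices of a clique are worth at least half of that clique's own optimum. This can fail. Let $\G$ consist of the clique $\{2,3,4\}$ and the edge $(1,2)$; this is also a chain of cliques, with $\kappa=2$ and $m_1=2$. Take
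\[
X_1=\{a_1\},\ X_2=\{a_2,b_2\},\ X_3=\{b_3\},\ X_4=\{b_4\},
\]
and let $f(A)$ be $1$ if $A$ meets $\{a_1,a_2\}$ and $0$ otherwise. Having seen $a_1$, agent $2$ may choose $b_2$. The choices of $\{2,3,4\}$ are then worth $0$, although these agents could attain $1$. Outside information does no harm in~\eqref{eq:step}, which needs only the inclusions $P\subseteq\Xin(i)\subseteq R$. \oprocend
\end{remark}

\subsection{The Fractional Bound without Duality}

The \emph{fractional independence number} $\alpha^*(\G)$ is the maximum of $\sum_i z_i$ over all $z\in\real_{\geq0}^n$ such that $\sum_{i\in C}z_i\leq1$ for every clique $C$. The exchange produces such a vector.

\begin{proposition}[{\cite[Theorem~1, lower bound]{GAHM}}]\label{prop:fractional}
For every DAG $\G$, we have $f(S^*)\leq(\alpha^*(\G)+1)f(S)$.
\end{proposition}

\begin{IEEEproof}
Let $\ell_i$ be the value that the list loses at step $i$ of the proof of Lemma~\ref{lem:exchange}, with $\ell_i=0$ if its value rises. These numbers do not depend on the partition, and
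\[
f(S^*)-f(S)\leq\sum_{i=1}^n\ell_i.
\]
Any clique $C$ is a part of some partition into cliques. Its bin gains at least $\ell_i$ at each step $i\in C$, so $\sum_{i\in C}\ell_i\leq f(S)$. If $f(S)=0$, every $\ell_i$ therefore vanishes. Otherwise $z_i=\ell_i/f(S)$ is feasible in the definition of $\alpha^*(\G)$. Either way, $\sum_i\ell_i\leq\alpha^*(\G)f(S)$.
\end{IEEEproof}

\section{Upper bounds and comparison}\label{sec:upper}

\subsection{Upper Bounds via Counting}

For completeness, we record two known constructions. Both can be written with $f(A)=|A|$, and neither is used in Section~\ref{sec:lower}. The first, a case of~\cite[Corollary~1]{GAHM}, shows that the constant in Theorem~\ref{thm:main} is sharp. The second is that of~\cite[Proposition~5.1]{GS}, with the redundant strategies of each color merged into one.

\begin{proposition}\label{prop:upper}
The following statements hold.
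\begin{enumerate}
\item For $2\leq\omega\leq n$, some DAG with $n$ vertices and clique number $\omega$ admits an instance and a greedy run with $f(S)=1$ and $f(S^*)=n-\omega+2$.
\item Every DAG $\G$ admits an instance and a greedy run with $f(S)=\chi(\G)$ and $f(S^*)=n$, where $\chi(\G)$ is the chromatic number.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
For the first statement, let $\{1,\ldots,\omega\}$ be a clique and let the other agents be isolated. Set $X_i=\{a\}$ for $2\leq i\leq\omega$, and $X_i=\{a,b_i\}$ otherwise. The agents with two strategies observe nothing, so all agents may choose $a$. The optimum collects $a$ and all $n-\omega+1$ elements $b_i$.

For the second, take a proper coloring $c$ with $\chi(\G)$ colors, and set $X_i=\{a_{c(i)},b_i\}$. No agent observes another of its own color, so each agent $i$ may choose $a_{c(i)}$. Choosing every $b_i$ gives the optimal value $n$.
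\end{IEEEproof}

\subsection{Comparison of Proofs}\label{sec:comparison}

Table~\ref{tab:comparison} lists the steps that each proof takes on a general DAG.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lp{0.72\linewidth}@{}}
\toprule
Proof & Steps \\
\midrule
\cite{GS} & Reduction to disjoint strategy sets; induction on a strengthened claim for the complete DAG; a separate estimate outside a largest clique; a second induction for chains of cliques. \\
\cite{GAHM,BMBS} & Expansion of $f(S\cup S^*)$ into marginal rewards; regrouping over weighted cliques; a telescoping sum in each clique; optimization of the weights and, to reach $\alpha^*$, strong duality. \\
This paper & One nondecreasing total; to reach $\alpha^*$, a rescaling of the losses. \\
\bottomrule
\end{tabular}
\caption{Steps in the proofs of the lower bounds.}
\label{tab:comparison}
\end{table}

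The saving has two limits. First, for a complete DAG with one bin, our invariant is the inductive claim of~\cite[Proposition~5]{KRT}. What we add is that, with one bin per clique, it survives on every DAG. Second, the three comparisons in~\eqref{eq:step} have direct counterparts in~\cite{GAHM}, and a reader who wants only Theorem~\ref{thm:main} can restrict the weights there to $0$ and $1$ and omit duality. Against that specialization the gain is modest: the passage to $S\cup S^*$, the two expansions and the regrouping are replaced by a check of one exchange. For Proposition~\ref{prop:fractional}, the weights and the duality theorem are removed altogether.

\section{Conclusions and future work}

The clique bounds for the distributed greedy algorithm follow from one observation: what is lost by exchanging an agent's optimal strategy for its greedy one is recovered in the bin of that agent's clique. The bins serve only to bound the sum of the losses. It would be interesting to bound this sum using the directions of the edges as well, with the aim of finding the exact worst-case ratio of an arbitrary information graph.

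\end{document}
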